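# Extreme variance ratios of Daubechies wavelet packets and the Thue–Morse constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum overlap discrete wavelet packet transform splits the variance of a time series into $K$ ratios, one for each of $K$ nominal frequency bands. This paper asks how far the most extreme ratio lies from $1/K$ when the series is white noise. We use the Daubechies filter of length $L$ and $T$ independent sub-Gaussian observations whose standard deviation has bounded variation in rescaled time, with $K\to\infty$ and $KL\le T^{1-\nu}$ for some $\nu>0$. Non-overlapping bands would make the largest normalized squared deviation grow like $\log K$. For each fixed $L$ it grows only like $\log\log K$, and we obtain its Gumbel limit with explicit constants. If $L\sim\gamma\log\log K$, its ratio to $\log K$ converges to a devil's staircase in $\gamma$. The limit is positive exactly when $\gamma>\gamma_*=-1/\log\sin(\pi\tau)\approx26.10$, where $\tau$ is the Thue–Morse constant. The cause is that few packet filters stay in their nominal bands. For fixed $c\in(1/2,1)$, the number that keep at least a share $c$ of their energy there is bounded in $K$, and its maximum is $\exp\exp\{(1+o(1))L/\gamma_*\}$ as $L\to\infty$.

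**Keywords:** Doubling map with a hole; Gumbel limit; Heteroskedasticity; Leakage; Variance ratio; Wavelet packets.

## 1. Introduction

Let $y_1,\dots,y_T$ be observations with mean zero, and suppose that we wish to examine
$$H_0:\ \{y_t\}\text{ is white noise}.$$
A classical approach computes many statistics and inspects the most extreme one. In the frequency domain, Fisher (1929) used the largest periodogram ordinate, and Davis and Mikosch (1999) derived its limit for non-Gaussian data. In the time domain, Xiao and Wu (2014) studied the largest deviation among the sample autocovariances. In these problems the $K$ statistics are nearly independent, so their maximum on the squared scale grows like $\log K$.

Wavelet variance ratios (WVRs) provide another such family. Gençay and Signori (2015) used the ratios of octave bands to test $H_0$. Liu, Zhu and Zhu (2020) refined this with the maximum overlap discrete wavelet packet transform (MODWPT), which gives $K=2^m$ ratios $\widehat\xi_{m,n,T}$ at scale $m$. Neglecting the leakage of the filter, they read $\widehat\xi_{m,n,T}$ as the share of variance in the $n$th of $K$ equal bands. Their multi-frequency-band (MFB) tests combine the deviations $\widehat\xi_{m,n,T}-2^{-m}$ in a quadratic form, with $m$ fixed.

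After a rejection, one would naturally look for the band whose ratio deviates most. How large is that deviation under $H_0$? The answer depends on leakage.

Wavelet packets are known to lose frequency localization. Coifman, Meyer and Wickerhauser (1992) showed that the mean $L^1$ norm of their Fourier transforms diverges with the scale. Séré (1995) related this norm to the binary digits of the packet index, and Fan (1998) found the growth rate of the mean through a transfer operator. Recently, Nielsen (2026) proved exponential growth of the mean $L^p$ size, $p>2$, for every Daubechies filter of length at least four. In the other direction, Hess-Nielsen (1994) and Cohen and Séré (1996) restored localization by letting the filter length grow polynomially with the scale. An extreme WVR, however, is governed by the number of exceptionally well localized filters. To our knowledge, the dependence of that number on the filter length has not been determined.

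This paper counts those filters for the Daubechies family $D(L)$. It then derives the null behavior of $MAX_m$, the largest squared deviation, normalized so that non-overlapping bands would give $MAX_m\approx\log K$. We assume independent sub-Gaussian data with a variance profile of bounded variation, $K\to\infty$, and $KL\le T^{1-\nu}$. The results are as follows.

| Filter length | Behavior of $MAX_m$ |
|---|---|
| $L$ fixed | $\kappa_L\log\log K$ to first order, with a Gumbel limit; $\kappa_2=2/9$ for Haar |
| $\log\log m\ll L\le(\gamma_*+o(1))\log m$ | $\exp\{(1+o_p(1))L/\gamma_*\}$ |
| $L\sim\gamma\log m$, $\gamma>\gamma_*$ | $(\Delta(\gamma)+o_p(1))\log K$, where $\Delta$ is a devil's staircase |
| $L\gg\log m$ | $(1+o_p(1))\log K$ |

The constant $\gamma_*\approx26.10$ comes from the Thue–Morse sequence. It appears because a frequency avoids leakage when its successive doublings avoid the transition zone of the filter. This leads to the doubling map with a hole, whose surviving set was analyzed by Glendinning and Sidorov (2001, 2015) and Alcaraz Barrera (2014).

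Section 2 describes the packet filters and counts the bands that they resolve. Section 3 treats the extreme WVR. The technical conditions and all proofs are in the Appendix.

## 2. Wavelet variance ratios and their frequency bands

### 2.1. The gain of a MODWPT filter

Let $L\ge2$ be even. The squared gain of the $D(L)$ scaling filter, normalized to equal one at frequency zero, is
$$P(f)=1-c_L\int_0^{2\pi f}\sin^{L-1}u\,du,\qquad c_L^{-1}=\int_0^\pi\sin^{L-1}u\,du;$$
see Daubechies (1992, Chapter 6). The case $L=2$ is the Haar filter. Only the gain matters below, so the least asymmetric filters are covered as well. Put $P_0=P$ and $P_1=1-P=P(\cdot+1/2)$.

Write $n\in\{0,\dots,2^m-1\}$ in binary as $d_1\cdots d_m$, and set $d_0=0$. The Gray code of $n$ is the word $w=w_0\cdots w_{m-1}$ with $w_j=d_j+d_{j+1}\bmod 2$. We use $n$ and $w$ interchangeably as indices.

The MODWPT coefficients $W_{m,n,t}$ result from circular filtering of the data with a filter of length $L_m=(2^m-1)(L-1)+1$ and squared gain
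$$p_{m,n}(f)=\prod_{j=0}^{m-1}P_{w_j}(2^jf);$$
see Percival and Walden (2000, Chapter 6). These gains satisfy
$$\sum_np_{m,n}(f)=1,\qquad\int_0^1p_{m,n}(f)\,df=2^{-m}.\tag{2.1}$$
The sample WVR is $\widehat\xi_{m,n,T}=\sum_tW_{m,n,t}^2/\sum_ty_t^2$, and its nominal band is $I_{m,n}=[n/2^{m+1},(n+1)/2^{m+1}]$.

### 2.2. The number of resolved bands

The share of the filter's energy that lies in its nominal band is
$$b_{m,n}=2^{m+1}\int_{I_{m,n}}p_{m,n}(f)\,df.$$
For $c\in(0,1)$, call band $n$ *resolved* if $b_{m,n}\ge c$, and let $R_c(m,L)$ be the number of resolved bands. Without leakage, all $2^m$ bands would be resolved.

Let $\|x\|$ denote the distance from $x$ to the nearest integer. For $a\in[0,1/2]$, define
$$J_a=\{\theta\in[0,1]:\|2^j\theta\|\le a\text{ for all }j\ge0\},\qquad D(a)=\dim_HJ_a.$$
Let $\tau=0.412454\ldots$ be the number whose binary digits form the Thue–Morse sequence $01101001\cdots$. We use three published facts.

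- $D(a)$ is the entropy, in base 2, of the shift space of binary expansions of points of $J_a$ (Furstenberg, 1967).
- $D(a)>0$ if and only if $a>\tau$ (Glendinning and Sidorov, 2001, 2015).
- $D$ is continuous, nondecreasing and has derivative zero almost everywhere; that is, it is a devil's staircase (Urbański, 1986; Alcaraz Barrera, 2014, Section 4).

Clearly $D(1/2)=1$. For $\gamma\in[0,\infty]$, define $a_\gamma\in[0,1/2]$ by $\sin(\pi a_\gamma)=e^{-1/\gamma}$, and put
$$\Delta(\gamma)=D(a_\gamma),\qquad\gamma_*=-\frac1{\log\sin(\pi\tau)}=26.10\ldots.$$
Thus $\Delta(\gamma)>0$ exactly when $\gamma>\gamma_*$, and $\Delta(\infty)=1$.

**Theorem 2.1.** *Let $c\in(1/2,1)$. Then $\sup_mR_c(m,L)<\infty$ for every $L$, and*
$$\lim_{L\to\infty}\frac1L\log\log\sup_mR_c(m,L)=\frac1{\gamma_*}.$$

Hence a given filter resolves only a bounded number of bands, however deep the transform is taken. The next theorem lets the filter grow with the scale.

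**Theorem 2.2.** *Let $c\in(0,1)$, $m\to\infty$ and $L=L(m)$.*

*(i) If $L/\log m\to\gamma\in[0,\infty]$, then $\log\{1+R_c(m,L)\}/\log2^m\to\Delta(\gamma)$.*

*(ii) If $L/\log\log m\to\infty$ and $\limsup L/\log m\le\gamma_*$, then $L^{-1}\log\log R_c(m,L)\to1/\gamma_*$.*

*(iii) The proportion $R_c(m,L)/2^m$ tends to $0$ if $L/m^2\to0$, and to $1$ if $L/m^2\to\infty$.*

There are therefore two thresholds. A positive power of the $2^m$ bands is resolved once $L/\log m$ passes $\gamma_*$, while most bands are resolved only when $L$ reaches the order $m^2$. The second half of (iii) is in the spirit of Hess-Nielsen (1994).

To see one step of the staircase, take $40\le\gamma\le51$. Then $3/7\le a_\gamma<7/16$, and membership of $J_{a_\gamma}$ means that the digits avoid $0111$ and $1000$. Throughout this range, $\Delta(\gamma)=\log_2\{(1+\sqrt5)/2\}\approx0.694$.

## 3. The extreme wavelet variance ratio

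As in the MFB tests, we omit $n=0$. Define
$$MAX_m=\frac{2^mT}{4\widehat\omega}\max_{1\le n<2^m}\Big(\widehat\xi_{m,n,T}-\frac1{2^m}\Big)^2,\qquad\widehat\omega=\frac{T\sum_{t=2}^Ty_t^2y_{t-1}^2}{\big(\sum_{t=1}^Ty_t^2\big)^2},$$
with $MAX_m=0$ if a denominator vanishes. The factor $\widehat\omega$ corrects for heteroskedasticity.

We work under Assumptions 1 and 2 in the Appendix. They require $y_t=\sigma(t/T)\epsilon_t$ with independent sub-Gaussian $\epsilon_t$ and $\sigma$ of bounded variation, together with $m\to\infty$ and $L2^m\le T^{1-\nu}$.

Let $(Z_n)$ be a centered Gaussian vector with covariances
$$\Omega_{nn'}=2^m\int_0^1p_{m,n}(f)p_{m,n'}(f)\,df,$$
and put $U_m=\max_{1\le n<2^m}Z_n^2/2$.

**Proposition 3.1.** *Under Assumptions 1 and 2, for each $\varepsilon>0$ and uniformly in $x$,*
$$\Pr(U_m\le x-\varepsilon)-o(1)\le\Pr(MAX_m\le x)\le\Pr(U_m\le x+\varepsilon)+o(1).$$
*The same holds when both maxima are restricted to any nonempty deterministic set of bands.*

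For ideal band-pass filters, $\Omega$ would be the identity and $U_m/\log2^m$ would tend to one.

### 3.1. Fixed filters

Define
$$\Phi(x)=\prod_{i\ge1}P(2^{-i}x),\qquad h(x)=\sum_{l\in\mathbb Z}\Phi(x+l)^2,\qquad\kappa_L=h(1/2)\int_0^1h(x)\,dx.$$
For the Haar filter, $h(x)=(2+\cos2\pi x)/3$, so $\kappa_2=2/9$.

**Theorem 3.1.** *Suppose Assumptions 1 and 2 hold and $L$ is fixed. Then, for every real $x$,*
$$\Pr\Big(\frac{MAX_m}{\kappa_L}-\log\frac{2m}{\sqrt{\pi\log m}}\le x\Big)\to\exp(-e^{-x}).$$
*Moreover, with probability tending to one, the maximum is attained in a band having an endpoint of the form $2^{-j}$ or $1/2-2^{-j}$.*

For the purpose of taking a maximum, the $2^m-1$ ratios thus act as about $2m$ independent variables. White noise has no preferred frequency, yet its most prominent band lies next to one of a few frequencies determined by the transform alone.

### 3.2. Growing filters

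**Theorem 3.2.** *Suppose Assumptions 1 and 2 hold.*

*(i) If $L/\log m\to\gamma\in[0,\infty]$, then $MAX_m/\log2^m\xrightarrow{p}\Delta(\gamma)$.*

*(ii) If $L/\log\log m\to\infty$ and $\limsup L/\log m\le\gamma_*$, then $L^{-1}\log MAX_m\xrightarrow{p}1/\gamma_*$.*

These results do not bear on the validity of the MFB tests, which account for the covariance between bands. They concern the reading of individual ratios, all compared on a common scale. A maximum of separately studentized ratios is a different statistic and is not treated here. Since the limits involve $\log m$, they should not be expected to give accurate critical values at small scales.

## Appendix: Technical conditions and proofs

**Assumption 1.** $y_t=\sigma(t/T)\epsilon_t$, where $\sigma$ is a fixed function of bounded variation on $[0,1]$ with $\mu=\int_0^1\sigma^4>0$. The $\epsilon_t$ are independent with mean zero and variance one, and $\sup_tE\exp(s\epsilon_t^2)<\infty$ for some $s>0$.

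**Assumption 2.** As $T\to\infty$, we have $m\to\infty$ and $L2^m\le T^{1-\nu}$ for some fixed $\nu>0$.

Assumption 1 permits trends and breaks in the variance, but not GARCH effects. Below, $C$ denotes a constant that may change from line to line.

### The leakage function and three counting lemmas

Define the 1-periodic function
$$\ell(\theta)=c_L\int_0^{\pi\|\theta\|}\sin^{L-1}u\,du.$$
It increases from $0$ to $1/2$ on $[0,1/2]$. A change of variable gives, for $0<\theta\le1/2$,
$$\frac{\ell(\theta)}{\sin^L(\pi\theta)}=c_L\int_0^1\frac{z^{L-1}\,dz}{\sqrt{1-z^2\sin^2(\pi\theta)}}.\tag{A.1}$$
This ratio increases from $c_L/L$ to $1/2$. Since $c_L\ge1/2$, we obtain
$$\frac{\sin^L(\pi\theta)}{2L}\le\ell(\theta)\le\frac{\sin^L(\pi\theta)}2,\qquad|\ell'|\le\pi c_L\le\frac{\pi L}2.\tag{A.2}$$
Also $\bar\ell=\int_0^1\ell\asymp L^{-1/2}$. The upper bound follows from (A.2). The lower bound follows from $\ell(1/2)=1/2$ and $c_L=O(\sqrt L)$.

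Let $\theta=2f\in(0,1)$ be non-dyadic, with binary digits $d_1,d_2,\dots$ and $d_0=0$. Then $\|2^jf\|>1/4$ if and only if $d_j\ne d_{j+1}$. Hence
$$P_{w_j}(2^jf)=\begin{cases}1-\ell(2^j\theta),&w_j=d_j+d_{j+1}\bmod2,\\ \ell(2^j\theta),&\text{otherwise}.\end{cases}\tag{A.3}$$
In particular,
$$b_{m,n}=2^m\int_{n2^{-m}}^{(n+1)2^{-m}}\prod_{j=0}^{m-1}\{1-\ell(2^j\theta)\}\,d\theta.\tag{A.4}$$

Let $\mathcal L_a(k)$ be the set of words of length $k$ that begin an expansion of a point of $J_a$. By submultiplicativity, $D(a)=\inf_kk^{-1}\log_2|\mathcal L_a(k)|$. Let $N_a(k)$ count the words of length $k$ that begin an expansion of some $\theta$ with $\|2^j\theta\|\le a$ for $0\le j<k$.

Part (b) of the first lemma is a finite-word version of the period-doubling argument of Glendinning and Sidorov (2001).

**Lemma A.1.** *(a) If $\delta>D(a)$, then $N_a(k)\le C2^{\delta k}$. (b) If $a<\tau$, then $N_a(k)\le C(k+1)^C$. The constants do not depend on $k$.*

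*Proof.* (a) Choose $k_0$ with $|\mathcal L_a(k_0)|\le2^{\delta k_0}$. By compactness of the sequence space, there is $k_1\ge k_0$ such that the constraints for $j<k_1$ force the first $k_0$ digits into $\mathcal L_a(k_0)$. Apart from at most $k_1$ final letters, a word counted by $N_a(k)$ is therefore a concatenation of words in $\mathcal L_a(k_0)$.

(b) Let $\zeta$ be the substitution $0\mapsto01$, $1\mapsto10$. Put $A_r=\zeta^r(0)$ and $\bar A_r=\zeta^r(1)$. Let $\mathcal W_r$ be the set of finite words in which every block of length $2^r$ is lexicographically below $A_r$ or above $\bar A_r$. Choose $r\ge2$ so that the binary number $0.A_r$ exceeds $a$. Every word counted by $N_a(k)$ then belongs to $\mathcal W_r$. It suffices to bound polynomially the number $W_r(k)$ of words in $\mathcal W_r$ of length at most $k$.

Call a word *simple* if it avoids $011$ and $100$. Such a word is a constant run followed by an alternating word, so there are $O(k^2)$ of length at most $k$. As $A_2=0110$, each word of $\mathcal W_2$ becomes simple when its last letter is deleted. This settles $r=2$.

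For $r\ge3$, the word $A_r$ starts with $01101001$. Take a word of $\mathcal W_r$ and delete its last $2^r$ letters. What remains avoids $0111$, $011011$, $0110101$ and their complements. In it, an occurrence of $011$ followed by at least four letters must continue as
$$01\,100\qquad\text{or}\qquad01\,10\,100.$$
The complementary statement holds for $100$.

Iterating from the first occurrence of $011$ or $100$, we write the remaining word as $x\,\zeta(u)\,x'$, where $x$ is simple and $x'$ has at most six letters. Since $\zeta$ preserves lexicographic order, $u\in\mathcal W_{r-1}$. Thus $W_r(k)\le C(k+1)^2W_{r-1}(k)$, and induction finishes the proof. $\square$

For integers $k\ge1$, let $S(m,k)$ be the number of $n$ with $\max_fp_{m,n}(f)>2^{-k}$. Put $\Lambda_a=L\{\sin(\pi a)\}^{-L}$.

**Lemma A.2.** *Let $0<a<1/2$. Suppose that $\delta>D(a)$, or that $\delta=0$ and $a<\tau$. There is $C=C(a,\delta)$ such that, for all $L$, $m\ge2$ and $k\ge1$,*
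$$\log S(m,k)\le\delta m\log2+Ck\Lambda_a\log m.$$

*Proof.* For each index counted, choose a non-dyadic $\theta\in(0,1)$ with $p_{m,n}(\theta/2)>2^{-k}$. Each factor in (A.3) is at most $\exp\{-\ell(2^j\theta)\}$. By (A.2), at most $H=\lfloor2k\Lambda_a\rfloor$ times $j<m$ satisfy $\|2^j\theta\|>a$.

There are at most $(2m+1)^H$ choices for these times and the digits $d_{j+1}$ at them. The other times form at most $H+1$ runs. A run of length $i$ carries one of $N_a(i)$ digit strings, and Lemma A.1 gives $N_a(i)\le C(m+1)^C2^{\delta i}$.

Finally, $w$ differs from the Gray code of $d_1\cdots d_m$ in fewer than $k$ places, because each difference contributes a factor of at most $1/2$. Therefore
$$S(m,k)\le(2m+1)^H\{C(m+1)^C\}^{H+1}2^{\delta m}(m+1)^k.\qquad\square$$

**Lemma A.3.** *Let $0<a<a'<1/2$. There are numbers $\eta_L\to0$, depending only on $a,a'$ and $L$, such that for $1\le k\le m$, at least $2^{D(a)k-1}$ bands satisfy*
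$$b_{m,n}\ge1-k\sin^L(\pi a')-\eta_L.$$

*Proof.* Take the indices with binary digits $0^{m-k}u$, where $u\in\mathcal L_a(k)$ begins with $0$. By the symmetry of $J_a$, there are at least $2^{D(a)k-1}$ of them. By (A.4), $1-b_{m,n}$ is at most the average of $\sum_{j<m}\ell(2^j\theta)$ over the interval of integration. Fix $r$ with $2^{-r}\le a'-a$.

- The terms with $j<m-k$ sum to at most $\sum_{i\ge2}(\pi2^{-i})^L$.
- For $m-k\le j\le m-r$, we have $\|2^j\theta\|\le a+2^{j-m}\le a'$. These terms sum to at most $k\sin^L(\pi a')$.
- For $j>m-r$, the point $2^j\theta$ is uniform on an interval of length between $2^{-r}$ and $1$. Each such term has average at most $2^r\bar\ell$.

Take $\eta_L=\sum_{i\ge2}(\pi2^{-i})^L+r2^r\bar\ell$. $\square$

### Proof of Theorem 2.1

For the lower bound, fix $\tau<a<a'<a''<1/2$ and set
$$k=\lfloor\{\sin(\pi a'')\}^{-L}\rfloor.\tag{A.5}$$
Then $k\sin^L(\pi a')\to0$. For large $L$, Lemma A.3 gives $R_c(k,L)\ge2^{D(a)k-1}$, where $D(a)>0$. The lower limit in the theorem is thus at least $-\log\sin(\pi a'')$. Let $a''\downarrow\tau$.

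For the upper bound, suppose $b_{m,n}\ge c$. By (A.4), some non-dyadic $\theta$ with the leading digits of $n$ satisfies
$$\prod_{j<m}\{1-\ell(2^j\theta)\}\ge c.$$
Every factor is at least $c$. Hence (A.2) gives $1/2-\|2^j\theta\|\ge\rho$ for $j<m$, where $\rho=(2c-1)/(\pi L)$.

Call $j$ a *visit* if $\|2^j\theta\|>1/4$, or equivalently $d_{j+1}\ne d_{j+2}$. There are at most $1/\ell(1/4)\le2L2^{L/2}$ visits before time $m$. After a visit $j<m$, we have $\|2^{j+1}\theta\|\ge2\rho$, and this distance doubles until the next visit. The next visit therefore comes within $\log_2(1/\rho)$ steps.

Put $m_0=\lceil2L2^{L/2}\log_2(1/\rho)\rceil$. If $m>m_0$, no visit can precede time $m-m_0$. Then $d_1=\cdots=d_{m-m_0+1}$, so $n$ is determined by its last $m_0$ digits. By (A.3), these digits index a filter at scale $m_0$ whose squared gain reaches $c>1/2$. Thus $R_c(m,L)\le S(m_0,1)$.

For $m\le m_0$ we have $R_c(m,L)\le S(m,1)$. Lemma A.2 now yields, for every $0<a<\tau$,
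$$\sup_mR_c(m,L)\le\exp(C\Lambda_a\log m_0)\le\exp(CL\Lambda_a).$$
Take logarithms twice, divide by $L$, and let $L\to\infty$ and then $a\uparrow\tau$. $\square$

### Proof of Theorem 2.2

Fix $k_c$ with $2^{-k_c}<c$, so that $R_c(m,L)\le S(m,k_c)$.

(i) If $\gamma<\infty$ and $a_\gamma<a<1/2$, then $\Lambda_a\log m=o(m)$. Lemma A.2 bounds the upper limit by $D(a)$. If $\gamma>0$ and $0<a<a'<a_\gamma$, then $m\sin^L(\pi a')\to0$. Lemma A.3 with $k=m$ bounds the lower limit from below by $D(a)$. Continuity of $D$ gives the result, since the remaining bounds at $\gamma=0$ and $\gamma=\infty$ are trivial.

(ii) For $0<a<\tau$, we have $\log(\Lambda_a\log m)=-L\log\sin(\pi a)+o(L)$. Lemma A.2 gives the upper bound on letting $a\uparrow\tau$. For the lower bound, apply Lemma A.3 with $k$ from (A.5). Here $k\le m$ eventually, because $-\log\sin(\pi a'')<1/\gamma_*$.

(iii) Let $\theta$ be uniform on $[0,1]$ and $Y=\sum_{j<m}\ell(2^j\theta)$. By (A.4),
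$$1-m\bar\ell\le2^{-m}\sum_nb_{m,n}\le Ee^{-Y}.$$
If $L/m^2\to\infty$, the left side tends to one.

Now suppose $L/m^2\to0$, so that $EY=m\bar\ell\to\infty$. The total variation of $\ell$ over a period is one. Hence its Riemann sums with mesh $2^{-i}$ differ from $\bar\ell$ by at most $2^{-i}$, which gives
$$|\mathrm{cov}\{\ell(\theta),\ell(2^i\theta)\}|\le2^{-i}\bar\ell.$$
Thus $\mathrm{var}(Y)\le3m\bar\ell$, and $Ee^{-Y}\to0$ by Chebyshev's inequality. In both cases the claim follows from Markov's inequality, since $0\le b_{m,n}\le1$. $\square$

### Proof of Proposition 3.1

We use a smooth maximum, Lindeberg replacement and Gaussian integration by parts, following Chernozhukov, Chetverikov and Kato (2013) and Koike (2019). The argument is the same for any set of bands. Note that $m=O(\log T)$, and $2L_m<T$ for large $T$.

Let $r_n(k)$ be the Fourier coefficients of $p_{m,n}$. Then $\sum_tW_{m,n,t}^2=y'G_ny$, where the circulant matrix $G_n$ has entry $r_n(k)$ at cyclic lag $k$. Its eigenvalues lie in $[0,1]$. Also $r_n(0)=2^{-m}$ and $\sum_kr_n(k)^2\le2^{-m}$.

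With $\Sigma=\mathrm{diag}\{\sigma(t/T)\}$, put
$$Q_n=\Big(\frac{2^m}{2T\mu}\Big)^{1/2}\Sigma(G_n-2^{-m}I)\Sigma,\qquad X_n=\epsilon'Q_n\epsilon.$$
The matrix $Q_n$ is symmetric with zero diagonal, and each row has squared norm $O(1/T)$. Moreover, $\|Q_n\|_F=O(1)$ and $\|Q_n\|_{op}=O(\sqrt{2^m/T})$. Since $\sum_ty_t^2y_{t-1}^2=T\mu+O_p(\sqrt T)$,
$$MAX_m=\{1+O_p(T^{-1/2})\}\max_nX_n^2/2.\tag{A.6}$$

Take a fixed smooth function $\phi$ that decreases from one on $(-\infty,0]$ to zero on $[1,\infty)$. For real $z$, define
$$F(x)=\phi\Big(m\Big[m^{-2}\log\sum_n2\cosh(m^2x_n)-z\Big]\Big).$$
The first term in the square brackets is within $O(1/m)$ of $\max_n|x_n|$. For $i\le3$, the absolute values of the $i$th order partial derivatives of $F$ sum to $O(m^{2i})$, uniformly in $x$ and $z$.

First replace the $\epsilon_t$ one at a time by independent standard normal variables. The vector $X$ is affine in $\epsilon_t$, with slopes $V_n=2\sum_sQ_n(t,s)\epsilon_s$ that are independent of $\epsilon_t$. These slopes are sub-Gaussian with variance factor $O(1/T)$, so $E\max_n|V_n|^3=O\{(m/T)^{3/2}\}$. The first two moments match. Taylor's formula therefore bounds the total change in $EF(X)$ by $O(m^{15/2}T^{-1/2})$.

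Now let $\epsilon$ be Gaussian and independent of $Z$, and put $\Gamma_{nn'}=2\epsilon'Q_nQ_{n'}\epsilon$. Integration by parts gives
$$\frac d{ds}EF(\sqrt sX+\sqrt{1-s}\,Z)=\frac12\sum_{n,n'}E\big[\partial_n\partial_{n'}F(\sqrt sX+\sqrt{1-s}\,Z)\,(\Gamma_{nn'}-\Omega_{nn'})\big].$$

Bounded variation implies $T^{-1}\sum_t\Sigma_{tt}^2\Sigma_{t-k,t-k}^2=\mu+O(L_m/T)$ for cyclic lags $|k|<L_m$. By Parseval's identity and the Cauchy–Schwarz inequality,
$$E\Gamma_{nn'}=\Omega_{nn'}-2^{-m}+O(L_m/T).$$
The centered form $\Gamma_{nn'}-E\Gamma_{nn'}$ has sub-exponential norm at most $C\|Q_nQ_{n'}\|_F=O(\sqrt{2^m/T})$. There are at most $4^m$ pairs, so
$$|EF(X)-EF(Z)|\le Cm^4\big(2^{-m}+m\sqrt{L_m/T}\big)\to0.$$

Thus the distribution functions of $\max_n|X_n|$ and $\max_n|Z_n|$ agree up to a shift of $O(1/m)$ and a uniform error $o(1)$. With probability tending to one, $\max_n|Z_n|\le2\sqrt m$. The shift and the factor in (A.6) therefore each contribute $o_p(1)$ on the squared scale. $\square$

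### Proof of Theorem 3.1

Constants in this proof may depend on $L$. By Proposition 3.1, it is enough to study the vector $(Z_w)$.

*Step 1: transfer operators.* For $e,e'\in\{0,1\}$ and an even 1-periodic function $g$, define
$$B_{e,e'}\,g(x)=\sum_{z\in\{x/2,\,(x+1)/2\}}P_e(z)P_{e'}(z)g(z).$$
These operators are positive, do not increase the supremum norm, and preserve the space $\mathcal V$ of cosine polynomials of degree at most $2L-2$. A change of variable gives
$$\Omega_{ww'}=\int_0^1B_{w_{m-1},w'_{m-1}}\cdots B_{w_0,w'_0}1(x)\,dx.$$
Write $B_e=B_{e,e}$. For a word $u=e_1\cdots e_k$, write $B_u=B_{e_k}\cdots B_{e_1}$. Directly from the definition,
$$B_0g(0)=g(0),\quad B_1g(0)=g(1/2),\quad B_{0,1}g(0)=0,\quad B_{e,e'}g(1/2)=\tfrac12g(1/4).\tag{A.7}$$

For $j\ge1$,
$$B_0^jg(x)=\sum_{-2^{j-1}\le l<2^{j-1}}\Big[\prod_{i=1}^jP\{2^{-i}(x+l)\}\Big]^2g\{2^{-j}(x+l)\}.\tag{A.8}$$
The products in brackets sum to one and converge to $\Phi(x+l)$. The limits also sum to one, since the shifts of the Daubechies scaling function are orthonormal. Scheffé's lemma gives $B_0^jg\to g(0)h$ pointwise.

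Convergent powers of an operator on a finite-dimensional space converge geometrically. Hence $h\in\mathcal V$, $B_0h=h$, $0\le h\le1$, and for some $\lambda\in(0,1)$,
$$\|B_0^jg-g(0)h\|_\infty\le C\lambda^j\|g\|_\infty,\qquad g\in\mathcal V.\tag{A.9}$$
Put $\alpha=\int_0^1h$ and $\beta=h(1/2)$, so that $\kappa_L=\alpha\beta>0$. By (A.7),
$$\beta=\tfrac12h(1/4)\le\tfrac12B_01(1/4)<\tfrac12.$$

*Step 2: a comparison inequality.* We claim that there is $\varepsilon_0>0$ such that
$$B_uh\le h\ \text{ for all }u,\qquad B_uh\le h-\varepsilon_0\ \text{ on }[0,1/4]\text{ if }u\text{ contains a }1.\tag{A.10}$$

We first show that $h(z)\ge h(1/2-z)$ on $[0,1/4]$, strictly on $[0,1/6]$. Put $\ell_0=\ell(1/3)$. It equals $1/4$ for $L=2$ and is at most $9/32$ for $L\ge4$, so $\ell_0<0.3$. The monotonicity in (A.1) gives
$$\sum_{i\ge1}\ell(2^{-i}/3)\le\ell_0\sum_{i\ge1}\Big(\frac{\pi2^{-i}/3}{\sqrt3/2}\Big)^2=\frac{4\pi^2}{81}\ell_0<\frac{\ell_0}2.$$
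For $0\le z\le1/6$, it follows that
$$h(z)\ge\Phi(z)^2\ge1-\ell_0>1-2\ell_0(1-\ell_0)\ge B_01(1/2-z)\ge h(1/2-z).$$

For $1/6\le z\le1/4$, it suffices to show that $h$ is nonincreasing on $[0,1/3]$. Differentiating $h=B_0h$, with $P$ and $P'$ evaluated at $z$, gives
$$2h'(2z)=2P'\{Ph(z)-(1-P)h(1/2-z)\}+P^2h'(z)-(1-P)^2h'(1/2-z).$$
Taking suprema yields $\|h'\|_\infty\le2\|P'\|_\infty=4\pi c_L$.

Let $0\le z\le1/6$ and $s=\sin2\pi z\le\sqrt3/2$. The expression in braces is at least $(1-\ell_0)^2-\ell_0\ge0.19$. The first term on the right is thus at most $-0.76\pi c_Ls^{L-1}$. By (A.2), the last term has modulus at most $\pi c_Ls^{2L}\le0.65\pi c_Ls^{L-1}$.

Hence $h'(2z)\le P^2h'(z)/2$. The supremum of the positive part of $h'$ on $[0,1/3]$ is then at most half of itself, so it is zero.

Now let $\Psi=h-B_1h$. We have
$$\Psi(2z)=\{2P(z)-1\}\{h(z)-h(1/2-z)\}.$$
So $\Psi\ge0$ everywhere and $\Psi>0$ on $[0,1/4]$. Positivity of the operators gives the first part of (A.10). If $u$ ends in $10^j$, then $B_uh\le B_0^jB_1h=h-B_0^j\Psi$. By (A.8), $B_0^j\Psi(x)\ge\Phi(x)^2\Psi(2^{-j}x)$, and this also holds for $j=0$. The right side is bounded away from zero for $x\in[0,1/4]$, uniformly in $j$. This proves (A.10).

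*Step 3: negligible bands.* Fix $x$ and set
$$t_m=\kappa_L\Big(\log\frac{2m}{\sqrt{\pi\log m}}+x\Big).$$
Call a set of words *negligible* if the probability that $Z_w^2/2>t_m$ for one of its members tends to zero. We use the bounds
$$\Pr(Z_w^2/2>t)\le e^{-t/\Omega_{ww}},\qquad\Omega_{ww}\le\max_fp_{m,w}(f).\tag{A.11}$$

By Lemma A.2 with $\delta=0$, the words with $\max p_{m,w}\le2^{-k_0}$ contribute at most
$$\sum_{k>k_0}\exp(Ck\log m-2^{k-1}t_m).$$
They are negligible if the constant $k_0$ is large enough.

Each remaining word has at most $q=k_0/\ell(1/4)+k_0+1$ ones. Indeed, take $\theta$ as in the proof of Lemma A.2. At most $k_0/\ell(1/4)$ times $j<m$ have $d_{j+1}\ne d_{j+2}$, and $w$ differs from the Gray code of $d_1\cdots d_m$ in fewer than $k_0$ places.

Put $G=\lceil(\log m)^2\rceil$. For large $m$, each remaining word has a run of at least $G$ zeros. Cutting at all maximal runs of this kind gives
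$$w=u_0\,0^{G_0}\,u_1\,0^{G_1}\cdots u_r\,0^{G_r}\,u_{r+1},\qquad0\le r\le q.$$
The words $u_1,\dots,u_r$ begin and end with $1$. The word $u_0$ is empty or ends with $1$, and $u_{r+1}$ is empty or begins with $1$.

Each $u_i$ has length at most $qG$ and at most $q$ ones. So at most $m^r(\log m)^C$ words have a given value of $r$. By (A.9),
$$\Omega_{ww}=B_{u_0}1(0)\,\prod_{i=1}^rB_{u_i}h(0)\,\int_0^1B_{u_{r+1}}h+O(\lambda^G).$$

If $u$ consists of a word $u'$ followed by two letters, the last of which is $1$, then (A.7) gives $B_ug(0)=\frac12B_{u'}g(1/4)$. Together with (A.10), this shows that there is $\vartheta<1$ with the following properties.

- $B_{u_0}1(0)\le1$, and it is at most $\vartheta$ unless $u_0$ is empty or equals $1$.
- For $1\le i\le r$, $B_{u_i}h(0)\le\beta$, and it is at most $\vartheta\beta$ unless $u_i$ is $1$ or $11$.
- $\int B_{u_{r+1}}h\le\alpha$, and it is at most $\vartheta\alpha$ unless $u_{r+1}$ is empty.

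We now apply (A.11). The words with $r=0$ contribute at most $m^{-\kappa_L+o(1)}$. Those with a given $r\ge2$ contribute at most $m^{r-\beta^{1-r}+o(1)}$, which tends to zero because $\beta^{1-r}>2^{r-1}\ge r$. Those with $r=1$ that incur a factor $\vartheta$ contribute at most $m^{1-1/\vartheta+o(1)}$. All these sets are negligible.

Apart from a bounded number of words, which are also negligible, we are left with the words $w(e,i,e')$ defined by
$$w_0=e,\qquad w_{i-1}=e',\qquad w_i=1,\qquad w_j=0\text{ otherwise},$$
where $e,e'\in\{0,1\}$ and $G+2\le i\le m-G-1$. These index the two bands adjacent to $2^{-i-1}$ when $e=0$, and the two adjacent to $1/2-2^{-i-1}$ when $e=1$.

*Step 4: the remaining bands.* By (A.7) and (A.9), the variables indexed by $w(e,i,0)$ and $w(e,i,1)$ have variances and covariance all equal to $\kappa_L+O(\lambda^G)$. The largest difference within these pairs is $O_p(m\lambda^{G/2})$. We may therefore keep only $e'=0$.

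Any two distinct words $w(e,i,0)$ differ at a position that is followed by $G$ zeros in both. Since $B_{0,1}g(0)=0$, their covariance is $O(\lambda^G)$ by (A.9). So we have $2m-O(G)$ Gaussian variables whose covariance matrix is within $O(m\lambda^G)=o(1)$ of $\kappa_LI$ in Frobenius norm. Their joint law is within $o(1)$ in total variation of that of independent $N(0,\kappa_L)$ variables.

A standard normal variable $N$ satisfies $\Pr(N^2/2>t)\sim e^{-t}/\sqrt{\pi t}$. Hence $2m\Pr(\kappa_LN^2/2>t_m)\to e^{-x}$, which gives the Gumbel limit.

Finally, apply Proposition 3.1 to the discarded bands. For every $x$, their maximum is below $t_m$ with probability tending to one. The overall maximum exceeds $t_m$ with limiting probability $1-\exp(-e^{-x})$. Letting $x\to-\infty$ proves the assertion about its location. $\square$

### Proof of Theorem 3.2

By Proposition 3.1, it suffices to treat $U_m$.

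For the upper bounds, suppose that $\log S(m,k)\le M_1+kM_2$ for all $k\ge1$, with $M_1,M_2\ge0$. Group the bands according to $2^{-k}<\max p_{m,n}\le2^{1-k}$. For $t>M_1+M_2$, (A.11) and $2^{k-1}\ge k$ give
$$\Pr(U_m>t)\le\sum_{k\ge1}e^{M_1+kM_2-2^{k-1}t}\le\sum_{k\ge1}e^{-k(t-M_1-M_2)}.$$
Thus, for $a$ and $\delta$ as in Lemma A.2,
$$U_m\le\delta m\log2+C\Lambda_a\log m+O_p(1).$$
The choices of $a$ in the proof of Theorem 2.2 give both upper bounds. For $\gamma=\infty$, take $M_1=m\log2$ and $M_2=0$.

For the lower bounds, suppose that $M\to\infty$ bands satisfy $b_{m,n}\ge1-\eta$, where $\eta\to0$. For each of them, the Cauchy–Schwarz inequality gives $\Omega_{nn}\ge b_{m,n}^2\ge1-2\eta$. By (2.1), $\Omega$ has nonnegative entries and unit row sums, so $\Omega_{nn'}\le2\eta$ for $n'\ne n$. Hence
$$E(Z_n-Z_{n'})^2\ge2(1-4\eta)$$
for distinct bands in this set.

By the Sudakov–Fernique inequality, the expected maximum of their $Z_n$ is at least $(1-o(1))\sqrt{2\log M}$. The variance of that maximum is at most one, by the Gaussian Poincaré inequality. Therefore $U_m\ge(1-o_p(1))\log M$.

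Lemma A.3 supplies such sets, and omitting $n=0$ removes at most one band. In (i), the lower bound is trivial unless $a_\gamma>\tau$. In that case take $k=m$ and $\tau<a<a'<a_\gamma$, and let $a\uparrow a_\gamma$. In (ii), take $k$ from (A.5) and let $a''\downarrow\tau$. $\square$
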